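# Exact first-order criteria for Lipschitz continuity and generalized gradients of value functions of smooth optimization problems with variational inequality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask exactly what the multipliers of an optimization problem with variational inequality constraints (OPVIC) determine about its value function. We consider problems with $C^1$ data, an arbitrary closed constraint set, a unique solution, and a growth hypothesis, and we perturb all constraints. We give a necessary and sufficient condition for every such problem with prescribed multipliers to have a Lipschitz value function. It is strictly weaker than the absence of nonzero abnormal coderivative (CD) multipliers. With the number of variables left free, we also characterize the sets that occur as the Clarke generalized gradient of a Lipschitz value function with prescribed multipliers. For problems with complementarity constraints (OPCCs), the Lipschitz condition is a finite test and is $\Pi_2^p$-complete to decide. For these problems, strict differentiability is guaranteed exactly when some S multiplier is isolated among the CD multipliers.

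**Key words.** sensitivity analysis, variational inequality constraints, complementarity constraints, value functions, Lipschitz continuity, generalized gradients, bilevel programming

**AMS subject classifications.** 49K40, 90C31, 90C33

## 1. Introduction

This paper concerns the optimal value of the problem

$$
\text{(OPVIC)}\qquad \min f(x,y)\quad\text{s.t.}\quad \Psi(x,y)\le0,\ \ H(x,y)=0,\ \ (x,y)\in C,\ \ 0\in F(x,y)+N_\Omega(y),
$$

where $C$ is closed and $\Omega$ is closed and convex. Put $\Phi=(\Psi,H,(y,-F),(x,y))$ and $D=\mathbb R^d_-\times\{0\}\times\operatorname{gph}N_\Omega\times C$, and write $x$ for the whole decision vector. Then the OPVIC is the case $p=0$ of

$$
\mathrm P(p)\qquad \min f(x)\quad\text{s.t.}\quad \Phi(x)+p\in D .
$$

We denote the optimal value by $V(p)$ and assume the following.

**(BA)** $f:\mathbb R^n\to\mathbb R$ and $\Phi:\mathbb R^n\to\mathbb R^s$ are $C^1$, $D$ is closed, and $\mathrm P(0)$ is feasible.

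**(GH)** For some $\delta>0$ and every $M$, the points $x$ with $f(x)\le M$ that are feasible for some $|p|<\delta$ form a bounded set.

Let $\bar x$ solve $\mathrm P(0)$, and translate $D$ and $\Phi$ so that $\Phi(\bar x)=0$. With $c=\nabla f(\bar x)$ and $B=\nabla\Phi(\bar x)$, set

$$
A=\{\lambda: c+B^\top\lambda=0\},\qquad A_0=\ker B^\top .
$$

The normal and abnormal CD multipliers form the sets $A\cap N_D(0)$ and $A_0\cap N_D(0)$. The S multipliers form the set $A\cap\widehat N_D(0)$.

Extending the theory for nonlinear programs [3, 6], Lucet and Ye [10, 11] bounded the limiting and singular subdifferentials of the value function by the CD multipliers. Hence, at a unique solution, $V$ is Lipschitz if the only abnormal CD multiplier is zero. It is strictly differentiable if, in addition, the normal one is unique. They also compared these bounds with those given by the S, C, and P multipliers.

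Later work treats directional derivatives [7, 8], enhanced multipliers [7], and directional subdifferentials and directional Lipschitz continuity [1, 2, 12]. It gives sufficient conditions and upper estimates. The refinements there restrict the direction of perturbation or use the constraint functions near $\bar x$.

We study the converse question, which to our knowledge has not been considered. Fix $D$ and a nonempty affine set $A$. Let $\mathcal P(A)$ be the class of problems, in any number of variables, that satisfy (BA) and (GH), have a unique solution $\bar x$ with $\Phi(\bar x)=0$, and produce the set $A$ there. All these problems have the same multipliers. *Which value functions can they have, and which properties must they share?*

The answer uses two notions from section 3. A closed convex set $K\subseteq A$ may be a *transversal*; for an OPCC and compact $K$, this means that $K$ contains a P multiplier of every branch. Each $K$ also selects a cone $N(K)$ between $\widehat N_D(0)$ and $N_D(0)$. For arbitrary closed $D$ we prove the following.

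- If $\mathcal P(A)\neq\emptyset$, all its value functions are Lipschitz near $0$ if and only if $A$ is a transversal and $A_0\cap N(A)=\{0\}$ (Theorem 3.7). Sufficiency extends to several solutions and to nonadditive parameters (Theorem 3.5).
- A nonempty compact convex set $K$ is the generalized gradient at $0$ of a Lipschitz value function from $\mathcal P(A)$ if and only if $K$ is a transversal, $K\subseteq A$, and the extreme points of $K$ lie in $N(K)$ (Theorem 3.8).
- If an S multiplier is isolated among the normal CD multipliers, all value functions from $\mathcal P(A)$ are strictly differentiable at $0$ (Theorem 3.10). No constraint qualification is assumed.

For OPCCs with $\mathcal P(A)\ne\emptyset$, the results can be summarized as follows.

| Property of $V$ | Holds for some problem iff | Holds for every problem iff |
|---|---|---|
| Lipschitz near $0$ | each branch has a normal P multiplier | in addition, $A_0\cap N(A)=\{0\}$ |
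| strictly differentiable at $0$ | an S multiplier exists | an S multiplier is isolated among the normal CD multipliers |

The upper right condition is $\Pi_2^p$-complete (Theorem 4.4), whereas the absence of nonzero abnormal CD multipliers is in coNP. So no simpler sign rule for abnormal multipliers can be exact, unless the polynomial hierarchy collapses.

Our sufficient conditions apply, by restriction, to the right-hand side perturbations in [10]. The converse statements require perturbing every constraint, including the position of $\Omega$. When there is no abstract constraint, a shift of $y$ turns this into a nonadditive perturbation of the kind treated in [10].

The proof of Proposition 3.4 adapts the Lyusternik–Graves argument (see [5]) to the optimal value. Convex sets that meet every member of a family of subdifferentials also appear in Demyanov's conversion of exhausters [4].

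Throughout, $|\cdot|$ is the Euclidean norm, $E^\circ$ is the polar of a cone $E$, and $\operatorname{rge}B$ is the range of $B$. The support function of $K$ is $h_K(u)=\sup_{\lambda\in K}\langle\lambda,u\rangle$.

## 2. Preliminaries

We follow [13] for the tangent cone $T_D$, the regular and limiting normal cones $\widehat N_D$ and $N_D$, and the regular, limiting, and singular subdifferentials $\widehat\partial$, $\partial$, and $\partial^\infty$. Clarke's generalized gradient is denoted by $\partial_C$.

**PROPOSITION 2.1** (see [13, Theorems 9.13, 9.18, 9.61] and [3, Chapter 2]). *Let $W$ be lower semicontinuous near $0$ and finite at $0$.*

(i) *$W$ is Lipschitz near $0$ if and only if $\partial^\infty W(0)=\{0\}$.*

(ii) *$W$ is strictly differentiable at $0$ if and only if it is Lipschitz near $0$ and $\partial W(0)$ is a singleton.*

(iii) *If $W$ is Lipschitz near $0$, then $\partial W(0)$ is nonempty and compact, and $K:=\partial_CW(0)$ is its convex hull. Moreover, $W(p)-W(p')\le h_K(p-p')+o(|p-p'|)$ as $p,p'\to0$.*

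Under (BA) and (GH), $V$ is lower semicontinuous near $0$ and is attained where finite. If $p_k\to0$ and $\limsup V(p_k)\le V(0)$, then solutions of $\mathrm P(p_k)$ are bounded and cluster only at solutions of $\mathrm P(0)$. The next fact is standard.

**LEMMA 2.2.** *Let $x$ solve $\mathrm P(p)$, and let $z=\Phi(x)+p$. Then $V(p+u)\le V(p)$ whenever $z+u\in D$. Every $\lambda\in\widehat\partial V(p)$ satisfies $\lambda\in\widehat N_D(z)$ and $\nabla f(x)+\nabla\Phi(x)^\top\lambda=0$. In particular, $\partial V(0)\subseteq A\cap N_D(0)$ for problems in $\mathcal P(A)$.*

*Proof.* We have $V(z'-\Phi(x'))\le f(x')$ for all $x'$ and all $z'\in D$, with equality at $(x,z)$. Vary $z'$ and $x'$ separately. ∎

A *modulus* is a bounded nondecreasing function $\omega\ge0$ on $[0,\infty)$ with $\omega(t)\to0$ as $t\downarrow0$. A *gauge* is a radial convex $C^1$ function $g$ on $\mathbb R^s$ with $g(0)=0$, $\nabla g(0)=0$, and $g(u)\ge|u|^2$. A statement holds *for large gauges* if it holds for all gauges above some fixed one.

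For each modulus $\omega$, large gauges satisfy $g(u)\ge\omega(|u|)|u|$. To see this, take a continuous modulus $\widehat\omega\ge\omega$ and use $|u|^2+\int_0^{2|u|}\widehat\omega$. If $\sigma_k\to0$ and $\theta_k>0$, then $\sup_k(\sigma_k-\theta_k/t)^+$ is a modulus. Hence large gauges satisfy

$$
g(u)\ge\sigma_k|u|-\theta_k\qquad\text{for all }k\text{ and }u. \tag{2.1}
$$

The next lemma uses the Cantor set device behind Kaufman's singular maps [9].

**LEMMA 2.3.** *Every closed convex cone $Q\subseteq\mathbb R^k$ is the image of a proper $C^1$ map $\Theta$ on a Euclidean space with $\Theta^{-1}(0)=\{0\}$ and $\nabla\Theta(0)=0$.*

*Proof.* The cone $Q$ is the orthogonal sum of a subspace and a pointed cone. The map $w\mapsto|w|^2w$ handles the subspace. So assume that $Q$ has a compact convex base $Z$.

Let $\mathcal C$ be the middle-thirds Cantor set. The map

$$
\Big(\sum 2a_j3^{-j},\ \sum 2b_j3^{-j}\Big)\mapsto\sum(2a_j+b_j)4^{-j},\qquad a_j,b_j\in\{0,1\},
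$$

takes $\mathcal C^2$ onto $[0,1]$ and is Hölder with exponent $\theta=\log4/\log3>1$. Take products, rescale, and project onto $Z$. This gives a $\theta$-Hölder map $\chi$ from a compact subset $G$ of the unit ball of $\mathbb R^{2k}$ onto $Z$.

Write $\rho(w)=\operatorname{dist}(w,G)$. A Whitney partition of unity $(\varphi_i)$ on the complement of $G$ has bounded overlap and satisfies $|\nabla\varphi_i|=O(1/\rho)$. It comes with points $w_i\in G$ such that $|w-w_i|=O(\rho(w))$ on the support of $\varphi_i$ [16, Chapter VI]. Extend $\chi$ by $\sum\varphi_i\chi(w_i)$, which takes values in $Z$.

If $w^*\in G$ is nearest to $w\notin G$, then $|\chi(w)-\chi(w^*)|=O(\rho^\theta)$. Since $\sum\nabla\varphi_i=0$, we also have $|\nabla\chi(w)|=O(\rho^{\theta-1})$. Thus $\chi$ is $C^1$, with zero derivative on $G$. Finally, let $\Theta(w,t)=r^2\chi(w/r)$, where $r=|(w,t)|$, and let $\Theta(0)=0$. ∎

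## 3. Main results

**DEFINITION 3.1.** *Let $K\subseteq\mathbb R^s$ be nonempty, closed, and convex. We call $K$ a* transversal *if $h_K(-u)\ge0$ for all $u\in T_D(0)$.*

*For $\varepsilon>0$, let $D(K,\varepsilon)$ be the set of $z\in D$ with $|z|\le\varepsilon^2$ such that*

$$
h_K(-u)\ge-\varepsilon|u|\qquad\text{whenever } z+u\in D\ \text{ and }\ |u|\le|z|/\varepsilon .
$$

*The cone selected by $K$ is*

$$
N(K)=\bigcap_{\varepsilon>0}\operatorname{cl}\bigcup_{z\in D(K,\varepsilon)}\widehat N_D(z).
$$

The sets $D(K,\varepsilon)$ contain $0$ and increase with both $K$ and $\varepsilon$. Hence $N(K)$ increases with $K$, and $\widehat N_D(0)\subseteq N(K)\subseteq N_D(0)$. Both notions depend only on $D$ near $0$.

Note that $h_A(-Bd)=\langle c,d\rangle$ and that $h_A=+\infty$ off $\operatorname{rge}B$. So $A$ is a transversal exactly when the linearized problem has no descent direction, which is B-stationarity in the sense of [14]. The set $D(A,\varepsilon)$ consists of points that are nearly optimal for the linearization on a ball much larger than their own norm. Our Lipschitz condition is

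**(LC)** $A$ is a transversal and $A_0\cap N(A)=\{0\}$.

**LEMMA 3.2.** *Let $K$ be a transversal, $h=h_K$, and $\kappa=\operatorname{dist}(0,K)$. There is a modulus $\omega$ such that*

$$
h(-u)\ge-\big(\varepsilon+\omega(\varepsilon)+\omega(|u|)\big)|u|\qquad\text{if } z\in D(K,\varepsilon),\ z+u\in D, \tag{3.1}
$$

$$
h(-u)\ge-\omega(t)|u|-\kappa|w|/t\qquad\text{if } t>0,\ w+u\in D,\ |u|\le t. \tag{3.2}
$$

*Proof.* Let $\omega(t)$ be the supremum of $0$ and of $-h(-u)/|u|$ over all $u$ with $0<|u|\le t$ and $\operatorname{dist}(u,D)\le t|u|$. Then $\omega\le\kappa$. As $t\downarrow0$, the directions $u/|u|$ cluster in $T_D(0)$. Since $h$ is lower semicontinuous, $\omega(t)\to0$.

For (3.1), Definition 3.1 applies if $|u|\le|z|/\varepsilon$. Otherwise $\operatorname{dist}(u,D)\le|z|<\varepsilon|u|$, and we take $t=\max(\varepsilon,|u|)$. For (3.2), the definition of $\omega$ applies if $|w|\le t|u|$. Otherwise $h(-u)\ge-\kappa|u|\ge-\kappa|w|/t$. ∎

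We first derive necessary conditions.

**PROPOSITION 3.3.** *Suppose that a problem in $\mathcal P(A)$ has a value function that is Lipschitz near $0$, and let $K=\partial_CV(0)$. Then $K\subseteq A$, $K$ is a transversal, and $\partial V(0)\subseteq N(K)$.*

*Proof.* Lemma 2.2 gives $K\subseteq A$. For $u\in D$ near $0$, that lemma and Proposition 2.1(iii) give

$$
0\le V(0)-V(u)\le h_K(-u)+o(|u|).
$$

So $K$ is a transversal.

Let $\lambda_k\in\widehat\partial V(p_k)$, with $p_k\to0$ and $\lambda_k\to\lambda$. Take solutions $x_k$ of $\mathrm P(p_k)$ and put $z_k=\Phi(x_k)+p_k$. Then $z_k\to0$ and $\lambda_k\in\widehat N_D(z_k)$. Fix $\varepsilon>0$. For large $k$, whenever $z_k+u\in D$ and $|u|\le|z_k|/\varepsilon$, we have

$$
0\le V(p_k)-V(p_k+u)\le h_K(-u)+\varepsilon|u| .
$$

Thus $z_k\in D(K,\varepsilon)$ for large $k$, and $\lambda\in N(K)$. ∎

For sufficiency we allow $f$ and $\Phi$ to be $C^1$ in $(x,\alpha)$, where $\alpha$ is a further finite-dimensional parameter. We write $V(\alpha,p)$ for the value, form $A$ from the partial gradients in $x$, and require (GH) uniformly for $\alpha$ near $\bar\alpha$. Under (LC), nearby problems may have feasible components that vanish under arbitrarily small perturbations, so no uniform error bound is available. The next result replaces it.

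**PROPOSITION 3.4.** *Let $\Phi(\bar x,\bar\alpha)=0\in D$, and let (LC) hold. Then there is $L$ such that, for all $(x,\alpha,p)$ near $(\bar x,\bar\alpha,0)$,*

$$
V(\alpha,p)\le f(x,\alpha)+L\operatorname{dist}(\Phi(x,\alpha)+p,D). \tag{3.3}
$$

*Proof.* Assume that $\bar x=0$, $\bar\alpha=0$, and $f(0,0)=0$. Apply Lemma 3.2 with $K=A$.

*Step 1: a Lipschitz penalty function.* By (LC) and compactness, there is $\varepsilon>0$ such that

$$
\operatorname{dist}(\lambda,A_0)\ge\varepsilon|\lambda|\qquad\text{for all } z\in D(A,\varepsilon),\ \lambda\in\widehat N_D(z). \tag{3.4}
$$

Choose $r>0$ with $\omega(r)\le\varepsilon/2$, and define

$$
W(w)=\min\{h(-u)+\varepsilon|u| : w+u\in D,\ |u|\le r\}.
$$

This function is lower semicontinuous, and $W\le0$ on $D$. By (3.2), a minimizer $u$ satisfies

$$
\tfrac\varepsilon2|u|\le W(w)+\kappa|w|/r. \tag{3.5}
$$

In particular, $W(0)=0$.

Let $(w,W(w))$ be near $(0,0)$. Then $u$ and $z=w+u$ are small. If $z+e\in D$ and $|e|\le|z|/\varepsilon$, then $u+e$ is feasible in the definition of $W(w)$. Subadditivity gives $h(-e)+\varepsilon|e|\ge0$. Hence $z\in D(A,\varepsilon)$.

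Now let $\lambda\in\widehat\partial W(w)$. Since $W(w+e)\le W(w)$ whenever $z+e\in D$, we have $\lambda\in\widehat N_D(z)$. Since $W(w+e)\le W(w)+h(e)+\varepsilon|e|$ for small $e\in\operatorname{rge}B$, we have $\operatorname{dist}(\lambda,A)\le\varepsilon$. Then (3.4) gives $\varepsilon|\lambda|\le\varepsilon+\kappa$.

Thus $\partial^\infty W(0)=\{0\}$, and $W$ is Lipschitz on a ball $O$ about $0$, with some constant $L$. By (3.5), minimizers satisfy $|u|=O(|w|)$.

If $w=Bx$, then $z=w+u$ lies in $D\cap\operatorname{rge}B$, and $h(-u)=h(-z)-\langle c,x\rangle$. Since $h(-z)\ge-\omega(|z|)|z|$, we obtain

$$
\langle c,x\rangle+W(Bx)\ge-o(|x|). \tag{3.6}
$$

*Step 2: the penalty is exact.* Choose $\theta>0$ so that each $u\in\operatorname{rge}B$ has the form $Bd$ with $2\theta|d|\le\varepsilon|u|$. Choose $\rho>0$ so that the following hold on the ball $|x|\le\rho$, for all $(\alpha,p)$ near $(0,0)$:

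- $Bx$ and $\Phi(x,\alpha)+p$ lie in $O$;
- the left-hand side of (3.6) is at least $-\theta|x|/4$;
- $f(\cdot,\alpha)-\langle c,\cdot\rangle$ and $\Phi(\cdot,\alpha)-B$ are Lipschitz with constant $\theta/(4+4L)$.

Put $J(x)=f(x,\alpha)+W(\Phi(x,\alpha)+p)$. On this ball,

$$
J(x)\ge-\tfrac\theta2|x|-\mu,\qquad\text{where }\mu=|f(0,\alpha)|+L|\Phi(0,\alpha)+p| .
$$

Given $x_0$ in the ball, let $\hat x$ minimize $J(x)+\theta|x-x_0|$ over the ball. Then

$$
\tfrac\theta2|\hat x|\le J(x_0)+\mu+\theta|x_0| ,
$$

so $\hat x\to0$ as $(x_0,\alpha,p)\to0$.

Let $w=\Phi(\hat x,\alpha)+p$, let $u$ attain $W(w)$, and write $u=Bd$ with $2\theta|d|\le\varepsilon|u|$. For $(x_0,\alpha,p)$ near $0$, we have $|\hat x+d|\le\rho$ and $w+u\in O$. Also $W(w)\ge\langle c,d\rangle+2\theta|d|$ and $W(w+u)\le0$. Therefore

$$
J(\hat x+d)\le f(\hat x,\alpha)+\langle c,d\rangle+W(w+u)+\tfrac\theta4|d|\le J(\hat x)-\tfrac{7\theta}4|d| .
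$$

Minimality of $\hat x$ gives $J(\hat x+d)\ge J(\hat x)-\theta|d|$, so $d=0$. Hence $\hat x$ is feasible and $W(w)=0$. It follows that

$$
V(\alpha,p)\le f(\hat x,\alpha)=J(\hat x)\le J(x_0).
$$

Finally, $W\le L\operatorname{dist}(\cdot,D)$ near $0$, which gives (3.3). ∎

**THEOREM 3.5.** *Assume (BA) and (GH). Suppose that (LC) holds at every solution $\bar x$ for the parameter $(\bar\alpha,0)$, with $D$ translated accordingly. Then $V$ is Lipschitz near $(\bar\alpha,0)$.*

*Proof.* The solution set $\Sigma$ is compact. So (3.3) holds with one constant $L$ for $x$ in a bounded neighborhood of $\Sigma$ and $(\alpha,p)$ near $(\bar\alpha,0)$.

Taking $x\in\Sigma$ shows that $V$ is upper semicontinuous at $(\bar\alpha,0)$. Hence solutions for nearby parameters exist and lie in that neighborhood. If $x$ is a solution for $(\alpha',p')$, then

$$
V(\alpha,p)-V(\alpha',p')\le f(x,\alpha)-f(x,\alpha')+L|\Phi(x,\alpha)-\Phi(x,\alpha')|+L|p-p'| .
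$$

This proves the theorem. ∎

We now drop $\alpha$ and turn to the converse. For a transversal $K$ and a gauge $g$, define

$$
W_{K,g}(p)=\inf\{h_K(-u)+g(u):p+u\in D\}.
$$

This function is lower semicontinuous and nonpositive on $D$. The infimum is attained where finite.

**LEMMA 3.6.** *Let $K$ be a transversal. For large gauges $g$, the following hold.*

(i) *At $p=0$, the only minimizer is $u=0$.*

(ii) *$K\cap N(K)\subseteq\partial W_{K,g}(0)$.*

(iii) *If $K=A$ and $A_0\cap N(A)\ne\{0\}$, then $W_{A,g}$ and $W_{A,2g}$ are not both Lipschitz near $0$.*

*Proof.* Write $h=h_K$ and $W_g=W_{K,g}$. Fix a gauge $g_1\ge|u|^2+\omega(|u|)|u|$. By (3.1),

$$
h(-u)+g_1(u)+(\varepsilon+\omega(\varepsilon))|u|\ge|u|^2\qquad\text{if } z\in D(K,\varepsilon),\ z+u\in D. \tag{3.7}
$$

Taking $z=0$ and letting $\varepsilon\downarrow0$ proves (i). Below, $\varepsilon_k=1/k$.

(ii) We may assume that $K\cap N(K)\ne\emptyset$. Choose $z_k\in D(K,\varepsilon_k)$ and $\lambda_k\in\widehat N_D(z_k)$ such that $\operatorname{dist}(\lambda_k,K)\le\varepsilon_k$ and every point of $K\cap N(K)$ is a cluster point of $(\lambda_k)$. Put $\sigma_k=2\varepsilon_k+\omega(\varepsilon_k)$. We claim that there is $\tau_k\in(0,\varepsilon_k)$ such that

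$$
h(-u)+g_1(u)+\sigma_k|u|\ge\langle\lambda_k,q\rangle-\varepsilon_k|q|\qquad\text{if }|q|\le\tau_k,\ z_k+q+u\in D. \tag{3.8}
$$

Otherwise, for fixed $k$, there are violating pairs $(q_j,u_j)$ with $q_j\to0$. The $u_j$ are bounded, and (3.7) shows that their only cluster point is $0$. For large $j$, regular normality gives $\langle\lambda_k,q_j+u_j\rangle\le\varepsilon_k(|q_j|+|u_j|)$. Moreover, $-\langle\lambda_k,u_j\rangle\le h(-u_j)+\varepsilon_k|u_j|$. Adding these shows that $(q_j,u_j)$ satisfies (3.8), a contradiction.

By (2.1), large gauges satisfy $g(u)\ge g_1(u)+\sigma_k|u|-\varepsilon_k\tau_k$ for all $k$. Then

$$
W_g(z_k+q)\ge\langle\lambda_k,q\rangle-2\varepsilon_k\tau_k\quad\text{for }|q|\le\tau_k,\qquad W_g(z_k)\le0 .
$$

Consequently $W_g(z_k+q)-\langle\lambda_k,q\rangle+3\varepsilon_k|q|^2/\tau_k$ attains its minimum over $|q|\le\tau_k$ at an interior point $q_k$. At this point,

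$$
\lambda_k-6\varepsilon_kq_k/\tau_k\in\widehat\partial W_g(z_k+q_k),\qquad |W_g(z_k+q_k)-\langle\lambda_k,q_k\rangle|\le2\varepsilon_k\tau_k .
$$

So every cluster point of $(\lambda_k)$ lies in $\partial W_g(0)$.

(iii) Choose $z_k\in D(A,\varepsilon_k)$ and unit vectors $\lambda_k\in\widehat N_D(z_k)$ with $\operatorname{dist}(\lambda_k,A_0)\le1/(2k^2)$. If $t>0$, $u\in\operatorname{rge}B$, and $|u|\le k^2t$, then $e=t\lambda_k+u$ satisfies

$$
\langle\lambda_k,e\rangle\ge t/2\ge|e|/(2+2k^2).
$$

By regular normality, $z_k+e\notin D$ for all such $u$ if $t=t_k\in(0,1/k)$ is small enough. Put $p_k=z_k+t_k\lambda_k$. Then every $u\in\operatorname{rge}B$ with $p_k+u\in D$ has $|u|>k^2t_k$.

Large gauges satisfy $g(u)\ge g_1(u)+(\varepsilon_k+\omega(\varepsilon_k))|u|-t_k$ for all $k$. Hence

$$
W_g(z_k)\ge-t_k,\qquad W_{2g}(z_k)\le0,\qquad W_{2g}(p_k)\ge W_g(p_k)+(k-1)t_k .
$$

A common Lipschitz constant $L$ would give $2L\ge k-2$ for all large $k$, which is impossible. ∎

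Let $(c,B)$ be any pair that produces a transversal $A$. Then $W_{A,g}$ is the value function of

$$
\min\ \langle c,x\rangle+g(Bx)+\operatorname{dist}(x,\operatorname{rge}B^\top)^2\quad\text{s.t.}\quad Bx+p\in D. \tag{3.9}
$$

The objective is coercive, so by Lemma 3.6(i) this problem belongs to $\mathcal P(A)$ for large gauges. Combining Proposition 3.3, Theorem 3.5, and Lemma 3.6(iii), we obtain our first characterization.

**THEOREM 3.7.** *If $A$ is not a transversal, no problem in $\mathcal P(A)$ has a value function that is Lipschitz near $0$. If $A$ is a transversal, then all problems in $\mathcal P(A)$ have such a value function if and only if $A_0\cap N(A)=\{0\}$. When the latter condition fails, there is a counterexample with affine $\Phi$ and any prescribed gradients $(c,B)$ that produce $A$.*

We next describe the generalized gradients.

**THEOREM 3.8.** *Let $K$ be nonempty, compact, and convex. The following are equivalent.*

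(a) *Some problem in $\mathcal P(A)$ has a value function that is Lipschitz near $0$ with $\partial_CV(0)=K$.*

(b) *$K\subseteq A$, $K$ is a transversal, and every extreme point of $K$ lies in $N(K)$.*

*Proof.* The extreme points of $\partial_CV(0)$ belong to $\partial V(0)$. So (a) implies (b) by Proposition 3.3. For the converse, let $K\subseteq A$ be any compact convex transversal, let $g$ be a large gauge, and write $W=W_{K,g}$.

*Step 1: the generalized gradient of $W$.* The function $G=h_K+g$ is finite and convex, and $W(p)=\min_{z\in D}G(p-z)$. Minimizers $z$ are locally bounded in $p$, so $W$ is locally Lipschitz. By Lemma 3.6(i), they tend to $0$ as $p\to0$. For a minimizer $z$,

$$
\widehat\partial W(p)\subseteq\partial G(p-z)\subseteq K+\nabla g(p-z).
$$

Together with Lemma 3.6(ii), this yields

$$
K\cap N(K)\subseteq\partial W(0)\subseteq K. \tag{3.10}
$$

Under (b), it follows that $\partial_CW(0)=K$.

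*Step 2: $W$ is a value function from $\mathcal P(A)$.* Fix $(c,B)$ producing $A$, and let $S$ be any complement of $\operatorname{rge}B$ in $\mathbb R^s$. Apply Lemma 2.3 to

$$
Q=\{(u,\mu)\in S\times\mathbb R:\mu\ge h_K(-u)\},
$$

and write $\Theta=(\phi,\psi)$. Define

$$
\Phi(x,w)=Bx+\phi(w),\qquad f(x,w)=\langle c,x\rangle+\psi(w)+g(\Phi(x,w))+\operatorname{dist}(x,\operatorname{rge}B^\top)^2 .
$$

Since $K\subseteq A$, we have $h_K(-Bx-u)=\langle c,x\rangle+h_K(-u)$. So the minimum of $f$ subject to $\Phi=u$ is $h_K(-u)+g(u)$, and the value function is $W$.

On a sublevel set of $f$, both $\Phi$ and the distance term are bounded. Hence $x$, $\phi(w)$, and $\psi(w)$ are bounded, and so is $w$ by properness. This proves (GH).

At a solution for $p=0$, Lemma 3.6(i) forces $\Phi=0$. Then $x=0$ and $\Theta(w)=0$, so $w=0$. The gradients there are $(c,0)$ and $(B,0)$, which produce $A$. ∎

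*Remark.* For an OPVIC without an abstract constraint, $S$ can be chosen to have zero $y$-block. The constructed problem is then again an OPVIC, with additional upper-level variables.

The proof of (3.10) did not use the condition on extreme points, so it also gives a sharp lower estimate. Note that $\{\lambda\}$ is a transversal exactly when $\lambda\in\widehat N_D(0)$.

**COROLLARY 3.9.** *Every compact convex transversal in $A$ contains $\partial_CV(0)$ for some Lipschitz value function from $\mathcal P(A)$. Thus the minimal such generalized gradients are exactly the minimal compact convex transversals in $A$. Some value function from $\mathcal P(A)$ is strictly differentiable at $0$ if and only if an S multiplier exists.*

*Remark.* If $D$ is convex, then $N(K)=N_D(0)$ for every $K$. The second part of (LC) is then Robinson's constraint qualification, and every nonempty compact convex set of multipliers is a generalized gradient. The new effects come from nonconvexity.

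**THEOREM 3.10.** *Suppose that an S multiplier $\bar\lambda$ is an isolated point of $A\cap N_D(0)$. Then (LC) holds, and every value function from $\mathcal P(A)$ is strictly differentiable at $0$ with gradient $\bar\lambda$.*

*Proof.* The set $A$ is a transversal because it contains the transversal $\{\bar\lambda\}$. Choose a modulus $\omega_0$ with $\langle\bar\lambda,z\rangle\le\omega_0(|z|)|z|$ on $D$. Let $g$ be a large gauge, so that in particular $g(u)\ge2\omega_0(2|u|)|u|$. Put $U=W_{A,g}-\langle\bar\lambda,\cdot\rangle$. Then $U(0)=0$ and

$$
U(p)\ge\inf_{z\in D}\{g(z-p)-\langle\bar\lambda,z\rangle\}.
$$

If $|z|>2|p|$, then $|z|\le2|z-p|$, and the expression in braces is nonnegative. Otherwise it is at least $-2\omega_0(2|p|)|p|$. Hence $U(p)\ge-o(|p|)$.

By Lemma 2.2 applied to (3.9), for every small $\rho>0$ the set $\partial U(0)$ has no element of norm $\rho$. Fix such a $\rho$ and a closed ball about $0$ on which $U(q)\ge-\rho|q|/2$. For $p$ near $0$, minimize $U(q)+\rho|q-p|$ over this ball. Comparison with $q=0$ shows that a minimizer satisfies $|q|\le4|p|$ and $|U(q)|\le2\rho|p|$.

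If $q\ne p$, then $\rho(p-q)/|p-q|\in\widehat\partial U(q)$. This cannot happen along a sequence $p\to0$. So $p$ is itself the minimizer for all small $p$, and $U$ is $\rho$-Lipschitz near $0$. As $\rho$ is arbitrarily small, $W_{A,g}$ is strictly differentiable at $0$ with gradient $\bar\lambda$.

This holds for all large gauges. Lemma 3.6 now gives (LC) and $A\cap N(A)\subseteq\{\bar\lambda\}$. By Theorem 3.5, every value function from $\mathcal P(A)$ is Lipschitz near $0$. By Proposition 3.3, it satisfies $\partial V(0)\subseteq A\cap N(A)$. Proposition 2.1(ii) completes the proof. ∎

## 4. Applications to OPCCs

For the constraints $\Psi\le0$, $H=0$, and $0\le y\perp F\ge0$, take $\Phi=(\Psi,H,y,F)$ and write $\lambda=(\gamma,\beta,\xi,\eta)$ as in [10]. Near $0$, the translated set $D$ coincides with a cone $E_0$ that is a finite union of convex polyhedral cones, one for each branch. Sections 4.1 and 4.2 use only this property.

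For a branch $P$, the set $A\cap P^\circ$ consists of its normal P multipliers. Let $K$ be either compact and convex or equal to $A$. By separation or Farkas' lemma, $K$ is a transversal exactly when it meets every $P^\circ$. Taking the convex hull of one multiplier from each branch shows that, if $A$ is a transversal, it contains a compact convex one. With Corollary 3.9, this gives the left column of the table in section 1.

We use the following standard facts. The cone $E_0$ has finitely many tangent cones, and near each $z\in E_0$ it agrees with $z+T_{E_0}(z)$. The cone $N_D(0)$ is the union of the polars of these tangent cones.

### 4.1. A finite form of the criteria

Let $K$ be a transversal. A *$K$-chain* is a sequence $z^1,\dots,z^\ell$, with $\ell\ge0$, such that

$$
z^j\in E_{j-1},\qquad h_K(z^j-z')\ge0\ \text{ for all } z'\in E_{j-1},\qquad E_j:=T_{E_{j-1}}(z^j). \tag{4.1}
$$

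Each $E_j$ is a tangent cone to $E_0$, and $K$ is a transversal for $E_j$. Let $N^*(K)$ be the union of the cones $E_\ell^\circ$ over all $K$-chains. It is a finite union, hence closed.

For $K$ compact or $K=A$, the minimax theorem or linear programming duality puts the middle condition of (4.1) in the following form: *for each branch $P$ of $E_{j-1}$, some $\lambda\in K\cap P^\circ$ satisfies $\langle\lambda,z^j\rangle\ge0$.*

**PROPOSITION 4.1.** *Let $K$ be a transversal. Then $N^*(K)\subseteq N(K)$. Equality holds if $K$ is compact, or if $K=A$ and $A_0\cap N^*(A)=\{0\}$.*

*Proof.* Write $h=h_K$.

*Step 1.* We show by induction on $\ell$ that, for each chain, there are arbitrarily small $z\in E_0$ with $T_{E_0}(z)=E_\ell$ and

$$
h(z-z')+|z-z'|^2>0\qquad\text{for all } z'\in E_0\setminus\{z\}. \tag{4.2}
$$

For $\ell=0$, take $z=0$. Otherwise fix a small $t>0$, and let $w_k\to0$ be such points for $E_1$ and the chain $z^2,\dots,z^\ell$. For large $k$, the point $z_k=tz^1+w_k$ lies in $E_0$ and has tangent cone $E_\ell$.

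Suppose that $z_k'\in E_0$ and $h(z_k-z_k')+|z_k-z_k'|^2\le0$. These points are bounded. By (4.1) and lower semicontinuity, they converge to $tz^1$. So $z_k'-tz^1\in E_1$ for large $k$, and the choice of $w_k$ forces $z_k'=z_k$. This proves (4.2).

For small $\varepsilon$, any such $z$ with $|z|\le\varepsilon^2$ belongs to $D(K,\varepsilon)$. Hence $N^*(K)\subseteq N(K)$.

*Step 2.* Suppose that $K=A$ and $A_0\cap N^*(A)=\{0\}$. Let $E$ be the last cone of a chain, and put $v(p)=\inf_{z\in E}h(p-z)$. This is the minimum of finitely many optimal values of linear programs, none of which is unbounded below. So $v$ is lower semicontinuous and positively homogeneous. Where finite, it has a minimizer $z$ with $|z|=O(|p|)$.

By subadditivity, each minimizer $z$ extends the chain. Lemma 2.2 then gives

$$
\widehat\partial v(p)\subseteq A\cap T_E(z)^\circ\subseteq A\cap N^*(A).
$$

Thus $\partial^\infty v(0)=\{0\}$, and $v$ is finite and continuous everywhere.

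*Step 3.* Assume either hypothesis for equality, and let $E$ be the last cone of a chain. Call a sequence $w_k\in E$ *efficient* if, for each $\varepsilon>0$ and all large $k$,

$$
h(-u)\ge-\varepsilon|u|\qquad\text{whenever } w_k+u\in E,\ |u|\le|w_k|/\varepsilon .
$$

We claim that, along a subsequence, $T_E(w_k)$ is the last cone of a chain. We argue by induction on the dimension of the span of the $w_k$.

The claim is clear if $w_k=0$ infinitely often. Otherwise, after rescaling and passing to a subsequence, $w_k=z+e_k$, where $z\in E$, $|z|=1$, $e_k\perp z$, and $e_k\to0$.

Suppose that $h(z-z')<0$ for some $z'\in E$. Then there are bounded $z_k'\in E$ with $\limsup h(w_k-z_k')<0$. For compact $K$ take $z_k'=z'$, and for $K=A$ use Step 2. This contradicts efficiency, so $z$ extends the chain.

For large $k$, the $e_k$ lie in $T_E(z)$, and the tangent cone to $T_E(z)$ at $e_k$ is $T_E(w_k)$. They form an efficient sequence in $T_E(z)$ and span a smaller space. The claim follows.

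Points $z_k\in D(K,1/k)$ form an efficient sequence in $E_0$. The claim therefore gives $N(K)\subseteq N^*(K)$. ∎

**COROLLARY 4.2.** *Let $A$ be a transversal. Then (LC) holds if and only if $A_0\cap N^*(A)=\{0\}$. If (LC) fails and $D=E_0$, then (3.9) with $g(u)=|u|^2$ belongs to $\mathcal P(A)$, and its value function is discontinuous at points arbitrarily close to $0$.*

*Proof.* The equivalence follows from Proposition 4.1. When $D=E_0$, we have $h_A(-u)\ge0$ on $D$, so the quadratic problem belongs to $\mathcal P(A)$. Denote its value function by $W$.

Let $0\ne\lambda\in A_0\cap E_\ell^\circ$ for some chain, and let $z$ satisfy (4.2). Then $W(z)=0$. Suppose that $W(z+t\lambda)\to0$ as $t\downarrow0$. By (4.2), the minimizers $u_t\in\operatorname{rge}B$ tend to $0$. Hence $t\lambda+u_t\in E_\ell$ for small $t$. This gives $t|\lambda|^2=\langle\lambda,t\lambda+u_t\rangle\le0$, a contradiction. ∎

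*Example.* In the example of [10, section 4.5], $A$ is a line. The two sets of P multipliers are disjoint half-lines whose endpoints are the only normal CD multipliers, and (LC) holds. The only set satisfying Theorem 3.8(b) is the segment between these endpoints. So the equality between subgradients and CD multipliers observed there holds for every problem in $\mathcal P(A)$.

### 4.2. Strict differentiability

For polyhedral constraints, Theorem 3.10 has a converse.

**THEOREM 4.3.** *Let $D$ agree near $0$ with a finite union of convex polyhedral cones, and let $\mathcal P(A)\ne\emptyset$. All value functions from $\mathcal P(A)$ are strictly differentiable at $0$ if and only if some S multiplier is isolated in $A\cap N_D(0)$.*

*Proof.* Only necessity remains. By Theorem 3.7, $A$ is a transversal. For a large gauge $g$, put $\bar\lambda=\nabla W_{A,g}(0)$. This is an S multiplier by Lemma 2.2, and $A\cap N(A)\subseteq\{\bar\lambda\}$ by Lemma 3.6(ii).

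There are finitely many cones $T_{E_0}(z)^\circ$, and they are closed. So any CD multiplier $\lambda$ close enough to $\bar\lambda$ lies in one of them that also contains $\bar\lambda$. Since $\pm z\in T_{E_0}(z)$, we have $\langle\bar\lambda,z\rangle=0$. Therefore

$$
h_A(z-z')\ge\langle\bar\lambda,z-z'\rangle\ge0\qquad\text{for all } z'\in E_0 .
$$

Thus $z$ is an $A$-chain. Hence $\lambda\in A\cap N(A)$ and $\lambda=\bar\lambda$. ∎

*Example.* Minimize $t+x^2+y^2$ subject to $x\le t$, $-y\le t$, and $0\le y\perp x\ge0$. The origin is the unique solution, and the four active gradients are linearly dependent. There are two normal CD multipliers, with $\gamma=(1,0)$ and $\gamma=(0,1)$. The first is an S multiplier. So $V$ is strictly differentiable at $0$, although the differentiability tests of [10] do not apply.

### 4.3. The complexity of the Lipschitz criterion

Testing stationarity of piecewise affine functions is already hard at the first level of the polynomial hierarchy [18]. Condition (LC) lies one level higher.

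**THEOREM 4.4.** *Given the active constraints and rational gradients of an OPCC at a feasible point, deciding (LC) is $\Pi_2^p$-complete. It remains hard when $A$ is known to be a transversal.*

*Proof.* *Membership.* That $A$ is empty or is not a transversal has an NP certificate, namely a linearized descent direction. Otherwise, failure of (LC) is certified by an $A$-chain and a nonzero $\lambda\in A_0\cap E_\ell^\circ$.

Each step that changes the cone deactivates an inequality or resolves a biactive pair. So we may assume that $\ell\le s$. The cone $E_j$ depends only on $E_{j-1}$ and the signs of $z^j$.

Each polyhedron $A\cap P^\circ$ is generated by points and rays of polynomial size. By the dual form of (4.1), for each branch $P$ either a generating point has nonnegative inner product with $z^j$, or a generating ray has positive inner product with it. Fix one such inequality for each branch, together with the signs of $z^j$. The resulting system is solvable and has coefficients of polynomial size. It therefore has a solution of polynomial size, whatever the number of inequalities [15, Chapter 10].

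The vector $\lambda$ can also be taken of polynomial size. Checking (4.1) is in coNP, so failure of (LC) is in $\Sigma_2^p$.

*Hardness.* Given a CNF formula in $N$ variables and $1\le k\le N$, it is $\Sigma_2^p$-complete to decide whether some assignment $\pi$ of the first $k$ variables has no satisfying extension [17].

Introduce a free variable $\tau$, complementary pairs $(a_i,b_i)$ for $i\le2k$, and complementary pairs $(u_j,\bar u_j)$ for $j\le N$. The latter represent the literals. Put $t=-\sum a_i$, and consider the linear forms

$$
-t,\qquad t-b_i\quad(i\le2k),\qquad t-(\text{sum of the literal variables in a clause}),
$$

$$
a_{k+i}-a_i-\frac t{4k}-u_i,\qquad a_i-a_{k+i}-\frac t{4k}-\bar u_i\qquad(i\le k),
$$

with one form for each clause. Minimize $\tau$ subject to every form being at most $\tau$ and

$$
\sum_j(u_j+\bar u_j)\le\sum_ib_i. \tag{4.3}
$$

This problem is its own linearization at the origin. Feasible points have $\tau\ge\sum a_i\ge0$, so $A$ is a transversal.

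In an abnormal multiplier, the coefficients of the forms are nonnegative and sum to zero. Hence every abnormal CD multiplier is a nonnegative multiple of one vector $\lambda^*$. This vector has coefficient $1$ on (4.3) and on each $b_i$, coefficient $-1$ on each $u_j$ and $\bar u_j$, and coefficient $0$ elsewhere.

It follows that $\lambda^*\in E_\ell^\circ$ exactly when the chain makes every $a_i$ positive at some step and always has zero components for $b$, $u$, $\bar u$, and (4.3).

Suppose first that $\pi$ has no satisfying extension. Let $z$ have $a$-part $\hat a$, where $(\hat a_i,\hat a_{k+i})$ is $(2,1)$ if $\pi_i$ is true and $(1,2)$ otherwise. Set all other components to zero. Suppose that a direction $d$ with $\tau<0$ satisfies $z+Bd\in E_0$. All forms are negative at $d$. So $t>0$ and every $b_i>0$, which forces $a=-\hat a$ and $t=3k$.

The last two families of forms give $u_i>0$ when $\pi_i$ is true and $\bar u_i>0$ when it is false. By the clause forms, declaring variable $j$ true exactly when $u_j>0$ satisfies the formula. This is a contradiction. Hence $z$ is a chain, $\lambda^*\in N^*(A)$, and (LC) fails.

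Suppose now that every $\pi$ has a satisfying extension, but that some chain has $\lambda^*\in E_\ell^\circ$. Let $z^j$ be its first step with nonzero $a$-part $\hat a$. The cone $E_{j-1}$ differs from $E_0$ only by dropping inequalities for some forms, and $\hat a\ge0$. Let $\pi_i$ be true exactly when $\hat a_i\ge\hat a_{k+i}$, and choose a satisfying extension.

Define $d$ by $a=-\hat a$, so that $t>0$, and by $b_i=2Nt$. Give true literals the value $2t$ and false literals the value $0$. Let $\tau$ be the maximum of the forms. All forms are negative and (4.3) holds. Thus $z^j+Bd\in E_{j-1}$ and $\langle c,d\rangle=\tau<0$, contrary to (4.1). So (LC) holds. ∎

### 4.4. An application to bilevel programming

Consider the problem

$$
\min\ x-y_1-y_2\quad\text{s.t.}\quad x-2y_1+2y_2=0,\qquad y\in\operatorname*{argmin}_{y'\ge0}\ \tfrac12|y'-(x,x)|^2 .
$$

The lower level is equivalent to $0\le y_i\perp F_i:=y_i-x\ge0$ for $i=1,2$. The origin is the only feasible point and the problem is its own linearization, so $A$ is a transversal. The multiplier equations of index $\lambda_0\in\{0,1\}$ are

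$$
\eta_1+\eta_2=\lambda_0+\beta,\qquad \xi_1+\eta_1=\lambda_0+2\beta,\qquad \xi_2+\eta_2=\lambda_0-2\beta .
$$

Checking the sign patterns shows that the nonzero abnormal CD multipliers $(\beta;\xi_1,\xi_2;\eta_1,\eta_2)$ are the positive multiples of

$$
\lambda'=(-1;-1,2;-1,0)\qquad\text{and}\qquad\lambda''=(1;0,-1;2,-1).
$$

The normal CD multipliers contain the ray $(-1;-1,3;0,0)+\mathbb R_+\lambda'$, and there is no S multiplier. So the Lipschitz criterion of [10] fails, and the CD estimate is unbounded.

Nevertheless, (LC) holds. Write points of $E_0$ as $z=(0,a,b)$, where $a$ is the $y$-block and $b$ is the $F$-block.

- A chain ending with $\lambda'\in E_\ell^\circ$ must keep the first pair biactive and make $b_2$ positive. Its first nonzero step $z$ therefore has $b_2>0$ as its only nonzero component. But $d=b_2(2,2,1)$ satisfies $z+Bd\in E_0$ and $\langle c,d\rangle=-b_2<0$.
- For $\lambda''$, the first nonzero step has $a_1>0$ as its only nonzero component. Then $d=a_1(-2,-1,0)$ satisfies $z+Bd\in E_0$ and $\langle c,d\rangle=-a_1<0$.

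Both cases violate (4.1), so Corollary 4.2 gives (LC). Consequently, every $C^1$ OPCC with these active constraints and gradients at its unique solution has a Lipschitz value function under all $C^1$ parametrizations satisfying (GH). The abnormal multipliers mark places where feasible points vanish under perturbation, but a better feasible point is always available there.

## References

[1] K. Bai and J. J. Ye, *Directional necessary optimality conditions for bilevel programs*, arXiv:2004.01783.

[2] K. Bai and J. J. Ye, *Directional subdifferential of the value function*, arXiv:2211.12597.

[3] F. H. Clarke, *Optimization and Nonsmooth Analysis*, SIAM, Philadelphia, 1990.

[4] V. F. Demyanov, *Exhausters of a positively homogeneous function*, Optimization, 45 (1999), pp. 13–29.

[5] A. L. Dontchev and R. T. Rockafellar, *Implicit Functions and Solution Mappings*, 2nd ed., Springer, New York, 2014.

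[6] J. Gauvin and F. Dubeau, *Differential properties of the marginal function in mathematical programming*, Math. Programming Stud., 19 (1982), pp. 101–119.

[7] L. Guo, G.-H. Lin, J. J. Ye, and J. Zhang, *Sensitivity analysis of the value function for parametric mathematical programs with equilibrium constraints*, SIAM J. Optim., 24 (2014), pp. 1206–1237.

[8] X. Hu and D. Ralph, *A note on sensitivity of value functions of mathematical programs with complementarity constraints*, Math. Program., 93 (2002), pp. 265–279.

[9] R. Kaufman, *A singular map of a cube onto a square*, J. Differential Geom., 14 (1979), pp. 593–594.

[10] Y. Lucet and J. J. Ye, *Sensitivity analysis of the value function for optimization problems with variational inequality constraints*, SIAM J. Control Optim., 40 (2001), pp. 699–723.

[11] Y. Lucet and J. J. Ye, *Erratum: Sensitivity analysis of the value function for optimization problems with variational inequality constraints*, SIAM J. Control Optim., 41 (2002), pp. 1315–1319.

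[12] W. Mao and J. J. Ye, *Directional subdifferentials of the value function in Asplund spaces*, arXiv:2608.20241.

[13] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[14] H. Scheel and S. Scholtes, *Mathematical programs with complementarity constraints: Stationarity, optimality, and sensitivity*, Math. Oper. Res., 25 (2000), pp. 1–22.

[15] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, Chichester, 1986.

[16] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, Princeton, NJ, 1970.

[17] L. J. Stockmeyer, *The polynomial-time hierarchy*, Theoret. Comput. Sci., 3 (1976), pp. 1–22.

[18] L. Tian and A. M.-C. So, *Testing approximate stationarity concepts for piecewise affine functions*, arXiv:2501.03224.
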